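# How Small Must a Neighborhood Be? The Resolution of PAC Exploration in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration in continuous spaces are stated in terms of a covering number, so they depend heavily on the radius of the cover. For accuracy $\epsilon$, effective horizon $H$ and an $L$-Lipschitz optimal Q-function, two radii are familiar: $\epsilon/(LH)$, used by C-PACE, and $\epsilon/(LH^2)$, from worst-case bounds for state aggregation. We show that in $d$ dimensions the correct radius is $\epsilon/(LH\min\{d,H\})$. This follows from a formula for the best accuracy attainable with a given number of mistakes, as a sum of covering radii over $H$ scales. The formula is attainable in every metric space and optimal for every compact convex state space, up to constant factors in the accuracy and polynomial factors in $H$ and $1/\epsilon$ (and logarithms) in the number of mistakes.

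## 1 Introduction and motivation

A learner in a continuous space must treat nearby state-actions as interchangeable. In C-PACE (Pazis and Parr 2013), a state-action becomes known once enough samples lie within a distance of order $\epsilon/(LH)$, where $H=1/(1-\gamma)$. The stated sample complexity is nearly linear in the covering number at that radius. Much effort has since gone into the factor which multiplies the size of the space in such bounds. Yet a factor of $H$ in the radius is worth $H^d$ in the bound. This paper asks what the radius has to be when only $Q^*$ is known to be smooth.

Suppose that $Q^*$ varies by $\eta$ within a neighborhood. Estimated values may then be wrong by $H\eta$, and $H$ consecutive decisions based on them may lose $H^2\eta$. Regret analyses show that the *average* loss can be held to $O(H\eta)$. PAC exploration, however, counts every step at which the loss is large, so it matters how often costly decisions can come in runs.

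We find that a run of $j$ costly decisions can be concealed from the learner, but only among about $2^j$ ordinary episodes, and these need room in the state space. Let $\rho(m)$ be the smallest cell diameter achievable by a partition into $m$ cells. The accuracy attainable with about $M$ mistakes turns out to be

$$\mathcal E(M)=LH\sum_{j=0}^{\lfloor H\rfloor-1}\rho(2^jM).$$

More precisely:

- In every metric space, accuracy $\epsilon\ge600\,\mathcal E(M)$ is attainable with $\tilde O(MH^5/\epsilon^2)$ mistakes (Theorem 3.11).
- On every compact convex state space, a sufficiently small $\epsilon\le\mathcal E(M)/7200$ forces any algorithm to make order $M/H^3$ mistakes (Theorem 4.4).
- On a $d$-dimensional cube or ball, the sample complexity is $\big(\Theta(LH\min\{d,H\}/\epsilon)\big)^d$, up to factors of fixed polynomial degree in $H$ and $1/\epsilon$ and logarithms (Corollary 6.1).

The curse of dimensionality therefore contains a factor $d^d$ for $d\le H$. In particular, no algorithm is polynomial in the covering number at radius $\epsilon/(LH)$. These are statements about samples: our algorithm is not computationally efficient.

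## 2 Background

An MDP has states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in[1/2,1)$. Each state-action $x=(s,a)$ determines the joint law of a reward in $[0,1]$ and a next state. We write $H=1/(1-\gamma)$ and $n=\lfloor H\rfloor$, so that $2\le H\le 3n/2$. The optimal values $Q^*$ and $V^*(s)=\sup_aQ^*(s,a)$ lie in $[0,H]$.

The space $\mathcal S\times\mathcal A$ carries a known metric. Our only structural assumption is

$$|Q^*(x)-Q^*(x')|\le L\,\mathrm{dist}(x,x').$$

We take cells and greedy action selections to be measurable.

The learner follows a single trajectory, with $x_t=(s_t,a_t)$. The history $\mathcal H_t$ contains everything up to and including $s_t$, as well as the learner's past coin flips.

**Definition 2.1.** *Step $t$ is an $\epsilon$-mistake if the learner's value at time $t$ is below $V^*(s_t)-\epsilon$. The sample complexity of exploration is the number of $\epsilon$-mistakes.*

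Two meanings of the learner's value are in use. Kakade (2003) takes $E[\sum_{k\ge0}\gamma^kr_{t+k}\mid\mathcal H_t]$. Pazis and Parr (2013) take $V^{\pi_t}(s_t)$, where $\pi_t$ is the learner's current stationary policy. All our results hold under both.

Define the gap and its discounted sums by

$$g_t=V^*(s_t)-Q^*(x_t),\qquad G_{i,T}=\sum_{t=i}^T\gamma^{t-i}g_t .$$

However actions are chosen, Bellman's equation telescopes to give

$$V^*(s_t)-E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,\mathcal H_t\Big]=E[G_{t,\infty}\mid\mathcal H_t].\tag{1}$$

**Definition 2.2.** *$\rho(m)$ is the infimum of all $r$ such that $\mathcal S\times\mathcal A$ can be partitioned into at most $m$ cells of diameter at most $r$. For an integer $M\ge1$, $\mathcal E(M)=LH\sum_{j=0}^{n-1}\rho(2^jM)$.*

## 3 RAMP: Reweighted averaging over multiple partitions

RAMP keeps optimistic tables of values on $n$ partitions and acts greedily on their minimum. An ordinary table may never notice runs of costly decisions, because their samples are averaged with many harmless ones. Each partition therefore has a second table, meant to be trained on the steps which follow a large accumulated gap. Gaps are not observed, so RAMP learns how to weight the steps by an experts algorithm, with one expert for each guess of $Q^*$.

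### Definitions and assumptions

Fix $M$, $\delta\in(0,1)$ and $\epsilon\in(0,1]$ with $\epsilon\ge600\,\mathcal E(M)$. Set $p=\epsilon/(4H^2)$ and $\delta'=\delta\epsilon/(8H^2)$. For each *scale* $j=0,\dots,n-1$ let

$$N_j=2^jM,\qquad \eta_j=L\rho(N_j)+\frac{\epsilon\,(2/3)^j}{1800H},\qquad \ell_j=\ln\frac{20\cdot2^jN_jH^2}{\eta_j^2\delta'},\qquad B_j=\frac{25N_jH^3\ell_j}{\eta_j}.$$

Choose a partition into at most $N_j$ cells of diameter at most $\eta_j/L$. Then $Q^*$ varies by at most $\eta_j$ on each cell. Define thresholds

$$\alpha_n=6H^2\eta_{n-1},\qquad \alpha_j=\alpha_{j+1}+60H\eta_j .$$

The $\eta_j$ decrease and $H\sum_j\eta_j\le\epsilon/300$. Hence

$$\alpha_0\le69H\sum_j\eta_j<\epsilon/4.\tag{2}$$

When a single scale is under discussion we drop the index from $N,\eta,\ell$ and $B$.

**Definition 3.1 (Tables).** *Let $m_k=4H(1+\frac1{4H})^{k-1}$, $h_k=H\sqrt{\ell/m_k}$ and $b_k=\eta+h_k$. A table has one entry $u$ per cell, initially $H$. At step $t$, the cell containing $x_t$ receives a target $y_t$ with weight $\omega_t\in[0,1]$. The visits to a cell are divided into consecutive stages $I_1,I_2,\dots$. Stage $k$ closes as soon as $W_k=\sum_{t\in I_k}\omega_t\ge m_k$, at which point*

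$$u\leftarrow\min\Big\{u,\ \frac1{W_k}\sum_{t\in I_k}\omega_ty_t+\eta+b_k\Big\}.$$

**Definition 3.2 (Experts).** *At scale $j$, let $\mathcal F$ be the set of functions $q$ which are constant on cells and take values in $\eta\mathbb Z\cap[0,H]$. For $q\in\mathcal F$ put*

$$G^q_{i,t}=\sum_{k=i}^t\gamma^{k-i}\big(\max_aq(s_k,a)-q(x_k)\big),\qquad w_t(q)=\frac1H\sum_{i=1}^t\gamma^{t-i}\,\mathbf 1\{G^q_{i,t}>\alpha_{j+1}+58H\eta\}.$$

*Each $q$ has a score $Y(q)$, initially $1$.*

Note that $w_t(q)\in[0,1]$. Since $G^q_{i,t}$ is nondecreasing in $t$, we also have $w_{t+1}(q)\ge\gamma w_t(q)$.

### The RAMP algorithm

Each scale has a *plain* table and a *weighted* table. Let $\tilde Q_1\equiv H$, let $\pi_t$ be greedy over $\tilde Q_t$ with fixed tie-breaking, and let $U_t=\max_a\tilde Q_t(s_t,a)$. At step $t$:

1. Choose $a_t=\pi_t(s_t)$. At each scale compute $f_t=\sum_qY(q)w_t(q)\big/\sum_qY(q)$.
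2. Perform $a_t$ and observe $r_t$ and $s_{t+1}$.
3. With probability $p$, *publish*: let $\tilde Q_{t+1}$ be the pointwise minimum of all $2n$ tables. Otherwise let $\tilde Q_{t+1}=\tilde Q_t$.
4. At each scale give the target $y_t=r_t+\gamma U_{t+1}$ to the plain table with weight $1$, and to the weighted table with weight $f_t$.
5. At each scale multiply every $Y(q)$ by $1+\kappa w_t(q)\chi_t$, where $\chi_t=U_t-y_t-12\eta$ and $\kappa=\eta/(4H^2)$.

Both $U_t$ and $y_t$ lie in $[0,H]$. Thus $|\chi_t|\le2H$ and the scores stay positive.

The weight $f_t$ is fixed before the transition is seen, so the tables need no union bound over $\mathcal F$. The cost $\ln|\mathcal F|$ is paid once, rather than once per cell, which keeps the bound linear in $M$.

### Basic lemmata

The analysis uses

$$e_t=U_t-V^*(s_t),\qquad \phi_t=U_t-Q^*(x_t)=e_t+g_t,\qquad \xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(x_t).$$

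With this notation,

$$y_t=Q^*(x_t)+\xi_t+\gamma e_{t+1}.\tag{3}$$

Given $\mathcal H_t$, the noise $\xi_t$ has mean zero and lies in an interval of length $H$. The first two lemmata are standard.

**Lemma 3.3.** *Let $\omega_t\in[0,1]$ be $\mathcal H_t$-measurable, $\lambda\in\mathbb R$ and $z>0$. With probability at least $1-e^{-z}$, for all $T$,*

$$\lambda\sum_{t\le T}\omega_t\xi_t\le\frac{\lambda^2H^2}8\sum_{t\le T}\omega_t+z .$$

*Proof.* By Hoeffding's lemma, $\exp\sum_{t\le T}(\lambda\omega_t\xi_t-\lambda^2H^2\omega_t/8)$ is a supermartingale. Apply Ville's maximal inequality. □

**Lemma 3.4** (after Khas'minskii 1959). *Let $Z_t\ge0$ be random variables, not necessarily adapted, with $\sum_tZ_t\le\Phi$ for a constant $\Phi>0$. With probability at least $1-\delta/2$, $\sum_tE[Z_t\mid\mathcal H_t]\le2\Phi\ln(4/\delta)$.*

*Proof.* Put $A_t=E[Z_t\mid\mathcal H_t]$ and $A=\sum_tA_t$. Then $E[\sum_{i\ge t}A_i\mid\mathcal H_t]\le\Phi$, and $A^k\le k!\sum_{t_1\le\dots\le t_k}A_{t_1}\cdots A_{t_k}$. Summing out the last index repeatedly gives $EA^k\le k!\,\Phi^k$. Hence $Ee^{A/(2\Phi)}\le2$, and Markov's inequality applies. □

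For a given table, let $\mathrm{lag}_t\in[0,NH]$ be the total decrease of its entries between the last publication (or initialization) and the start of step $t$.

At each scale, let $q^\circ\in\mathcal F$ be obtained by rounding the infimum of $Q^*$ on each cell down to a multiple of $\eta$. Write $w_t=w_t(q^\circ)$. Since $0\le Q^*-q^\circ\le2\eta$,

$$|G^{q^\circ}_{i,t}-G_{i,t}|\le2H\eta.\tag{4}$$

**Lemma 3.5.** *There is an event $\Omega$ of probability at least $1-\delta'$ on which, at every scale:*

*(a) every closed stage of every cell of either table has $|\sum_{t\in I_k}\omega_t\xi_t|\le m_kb_k$;*

*(b) for $\omega\in\{f,w\}$ and all $T$, $|\sum_{t\le T}\omega_t\xi_t|\le\eta\sum_{t\le T}\omega_t+H^2\ell/\eta$;*

*(c) both tables have $\sum_t\mathrm{lag}_t\le NH^3\ell/\eta$.*

*Proof.* (a) The weights $\omega_t\mathbf 1\{t\in I_k\}$ are $\mathcal H_t$-measurable and sum to at most $2m_k$. Apply Lemma 3.3 with $\lambda=\pm2b_k/H^2$ and $z=m_kb_k^2/H^2$. Since $m_k\ge k$, we have $z\ge\ell+k\eta^2/H^2$. Summing over signs, stages, cells and tables, the failure probability is at most $4NH^2e^{-\ell}/\eta^2$.

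(b) Apply Lemma 3.3 with $\lambda=\pm8\eta/H^2$ and $z=\ell$. The failure probability is at most $4e^{-\ell}$.

(c) Let $\zeta_t$ indicate publication at step $t$, and let $X_t=\mathrm{lag}_t/(NH)\in[0,1]$. Each decrease is published at most once, so $\sum_t\zeta_tX_t\le1$. Also $E[e^{-\zeta_tX_t}\mid\mathcal H_t]\le e^{-pX_t/2}$. By Ville's inequality, $\frac p2\sum_tX_t\le1+\ell$ except with probability $e^{-\ell}$ per table. This gives $\sum_t\mathrm{lag}_t\le16NH^3\ell/\epsilon\le NH^3\ell/\eta$.

The total failure probability at scale $j$ is at most $10NH^2e^{-\ell}/\eta^2=2^{-j-1}\delta'$. □

Lemmata 3.6 to 3.10 are deterministic statements on $\Omega$.

### Approximation

**Lemma 3.6.** *All tables dominate $Q^*$ at all times. Consequently $e_t\ge0$ and $g_t\le\phi_t$.*

*Proof.* We use induction on $t$. The function $\tilde Q_{t+1}$ is formed from tables which precede the updates of step $t$, so $e_{t+1}\ge0$. Suppose that a stage closes at step $t$, and let $x$ be any point of its cell. By (3) and Lemma 3.5(a), the weighted average of the targets is at least $Q^*(x)-\eta-b_k$. The new entry is therefore at least $Q^*(x)$. □

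**Lemma 3.7.** *For either table at any scale, any $v\ge0$ and any $T$,*

$$\sum_{t\le T}\omega_t(\phi_t-v)_+\le B+\Big(1+\frac1{2H}\Big)\sum_{t\le T}\omega_t(\gamma e_{t+1}+6\eta-v)_+ .$$

*Proof.* Fix a cell, and let $u_k$ be its entry after stage $k\ge1$. For $t\in I_{k+1}$ we have $U_t\le u_k+\mathrm{lag}_t$. By (3) and Lemma 3.5(a),

$$u_k-Q^*(x_t)\le\frac1{W_k}\sum_{i\in I_k}\omega_i\gamma e_{i+1}+2\eta+2b_k .$$

Now $2\eta+2b_k\le6\eta+2(h_k-\eta)_+$. By convexity of the positive part,

$$(\phi_t-v)_+\le\frac1{W_k}\sum_{i\in I_k}\omega_i(\gamma e_{i+1}+6\eta-v)_++2(h_k-\eta)_++\mathrm{lag}_t .$$

Stage $k+1$ has weight at most $m_{k+1}+1\le(1+\frac1{2H})m_k\le(1+\frac1{2H})W_k$. Multiply by $\omega_t$ and sum over all $t\le T$ outside first stages. The first term on the right contributes at most the sum in the statement.

For the second term,

$$\sum_km_k(h_k-\eta)_+\le\sum_{k:\,m_k<H^2\ell/\eta^2}H\sqrt{\ell m_k}\le\frac{H^2\ell/\eta}{1-(1+\frac1{4H})^{-1/2}}\le\frac{9H^3\ell}\eta .$$

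Over all cells it therefore contributes at most $22.5NH^3\ell/\eta$. The lags contribute at most $NH^3\ell/\eta$. First stages contribute at most $N(4H+1)H\le NH^3\ell/\eta$. These amounts sum to less than $B$. □

**Lemma 3.8.** *At every scale, $\sum_t(\phi_t-6H\eta)_+\le3HB$.*

*Proof.* Apply Lemma 3.7 to the plain table with $v=6H\eta$. Then $\gamma e_{t+1}+6\eta-v=\gamma(e_{t+1}-v)$, and $e_{t+1}\le\phi_{t+1}\le H$. Since $(1+\frac1{2H})\gamma\le1-\frac1{2H}$, the partial sum $S_T$ satisfies $S_T\le B+(1-\frac1{2H})(S_T+H)$. Hence $S_T\le2H(B+H)\le3HB$. □

The next lemma is the central one. It says that gaps average $O(\eta)$ even on the steps which follow a large accumulated gap, however rare those steps are.

**Lemma 3.9.** *At every scale and for all $T$, $\sum_{t\le T}w_t(g_t-14\eta)\le3B$.*

*Proof.* All sums over time run over $t\le T$. Put $z_t=\phi_t-\gamma e_{t+1}$, so that $\chi_t=z_t-\xi_t-12\eta$ by (3).

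Lemma 3.7, for the weighted table with $v=0$, gives

$$\sum f_tz_t\le B+7.5\eta\sum f_t+\frac1{2H}\sum f_te_{t+1}.$$

We have $e_{t+1}\le6H\eta+(\phi_{t+1}-6H\eta)_+$. By Lemma 3.8 the last term is thus at most $3\eta\sum f_t+1.5B$. Together with Lemma 3.5(b), this yields

$$\sum f_t\chi_t\le2.5B+H^2\ell/\eta.\tag{5}$$

By the definition of $f_t$, step $t$ multiplies the total score by $1+\kappa f_t\chi_t$. The score of $q^\circ$ is at most the total, so

$$\sum\ln(1+\kappa w_t\chi_t)\le\ln|\mathcal F|+\kappa\sum f_t\chi_t .$$

Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the bound $\kappa w_t^2\chi_t^2\le\eta w_t$, and $\ln|\mathcal F|\le N\ell$. We obtain

$$\sum w_t(\chi_t-\eta)\le\sum f_t\chi_t+4NH^2\ell/\eta .$$

With (5) and Lemma 3.5(b), it follows that $\sum w_t(z_t-14\eta)\le2.5B+6NH^2\ell/\eta$.

Finally, $z_t=g_t+e_t-\gamma e_{t+1}$. Since $e_t\ge0$ and $w_{t+1}\ge\gamma w_t$,

$$\sum w_t(e_t-\gamma e_{t+1})\ge-\gamma w_Te_{T+1}\ge-H .$$

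The claim follows because $6NH^2\ell/\eta+H\le B/2$. □

### Efficient exploration

Let $F_T(\alpha)=\sum_{i\le T}(G_{i,T}-\alpha)_+$ be the total realized loss in excess of $\alpha$. Each scale divides this quantity by four, at a price of $60H\eta_j$ in the threshold.

**Lemma 3.10.** *For all $T$, we have $F_T(\alpha_n)\le3H^2B_{n-1}$. For $j<n$,*

$$F_T(\alpha_j)\le\tfrac14F_T(\alpha_{j+1})+3HB_j .$$

*Proof.* We have $G_{i,T}-\alpha_n\le\sum_{t=i}^T\gamma^{t-i}(g_t-6H\eta_{n-1})_+$. Summing over $i$ and using Lemma 3.8 proves the first claim.

For the second, work at scale $j$ and put $\lambda=H\eta$. Let $\tau_i$ be the first $t\ge i$ with $G^{q^\circ}_{i,t}>\alpha_{j+1}+58\lambda$. By (4), $G_{i,t}\le\alpha_j$ for all $t<\tau_i$. Hence

$$H\sum_{t\le T}w_tg_t=\sum_{i\le T}\ \sum_{t=\tau_i}^T\gamma^{t-i}g_t\ge F_T(\alpha_j).$$

Again by (4), $\tau_i\le T$ implies $G_{i,T}>\alpha_{j+1}+56\lambda$. Hence

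$$\sum_{t\le T}w_t\le\#\{i:\tau_i\le T\}\le\frac{F_T(\alpha_{j+1})}{56\lambda}.$$

Multiply Lemma 3.9 by $H$ and substitute these two bounds. □

**Theorem 3.11.** *Let $Q^*$ be $L$-Lipschitz, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge600\,\mathcal E(M)$. With probability at least $1-\delta$, the number of $\epsilon$-mistakes made by RAMP over an infinite trajectory is*

$$O\Big(\frac{MH^5}{\epsilon^2}\,\ln\frac{MH}{\epsilon\delta}\,\ln\frac4\delta\Big).$$

*Proof.* On $\Omega$, Lemma 3.10 and (2) give, for every $T$,

$$F_T(\epsilon/4)\le\Phi:=3H\sum_{j<n}4^{-j}B_j+3H^24^{-n}B_{n-1}.$$

We have $B_j\le45000\cdot3^jMH^4\ell_j/\epsilon$ and $\ell_j=O(j+\ln\frac{MH}{\epsilon\delta})$. Since $H\le3n/2$, it follows that $\Phi=O(\frac{MH^5}\epsilon\ln\frac{MH}{\epsilon\delta})$.

Let $Z_t=(G_{t,\infty}-\epsilon/4)_+\mathbf 1_\Omega$. By monotone convergence, $\sum_tZ_t\le\Phi$. Since $G_{t,\infty}\le H^2$,

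$$E[G_{t,\infty}\mid\mathcal H_t]\le\epsilon/4+E[Z_t\mid\mathcal H_t]+H^2P(\Omega^c\mid\mathcal H_t).$$

The last term is a nonnegative martingale with mean at most $H^2\delta'$. With probability at least $1-\delta/2$ it never exceeds $\epsilon/4$.

RAMP follows $\pi_t$ through step $t+k$ except with probability at most $kp$. The two meanings of the learner's value therefore differ by at most $p\sum_kk\gamma^k\le\epsilon/4$.

By (1), a mistake of either kind at step $t$ now requires $E[Z_t\mid\mathcal H_t]>\epsilon/4$. By Lemma 3.4, with probability at least $1-\delta/2$ there are at most $8\Phi\ln(4/\delta)/\epsilon$ such steps. □

## 4 A matching lower bound

In this section $\mathcal S$ is a compact convex subset of a normed space, with diameter $D>0$. The actions are $\mathcal A=\{-1,+1\}$, and

$$\mathrm{dist}((s,a),(s',a'))=\max\{\|s-s'\|,\ D\,\mathbf 1\{a\ne a'\}\}.$$

We construct two worlds which the learner cannot tell apart. In both, it faces a sequence of decisions, each of which ends the sequence with probability $1/2$. At a few states, which look like all the others, the entire sequence is certain to be presented. At those states the costs of all the decisions add up.

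**Assumption 4.1.** *$J$ and $K$ are positive integers with $J\le H$. The numbers $D/H\ge\rho_0\ge\dots\ge\rho_{J-1}>0$ satisfy $LH\sum_j\rho_j\le16$. For each $j$, $\mathcal S$ contains at least $5120J^2H2^jK$ points at pairwise distance at least $\rho_j$.*

Put

$$\beta_j=\frac{L\rho_j}{32},\quad \mu_j=\frac{\gamma\beta_j}{2(1-\gamma^2)},\quad \Gamma=\sum_j\mu_j,\quad R=64\cdot2^JK,\quad P_j=\lceil1280JH2^jK\rceil .$$

Since $H\beta_j/6\le\mu_j\le H\beta_j/4$,

$$\frac{LH}{192}\sum_j\rho_j\le\Gamma\le\frac18,\qquad H\beta_0\le\min\Big\{\frac12,\frac{LD}{32}\Big\}.\tag{6}$$

We use rewards in $[-1,1]$ and at the end replace $r$ by $(1+r)/2$. This halves all losses and the Lipschitz constant.

### Sites

Take a segment of length $D$ in $\mathcal S$. By the Hahn–Banach theorem, some 1-Lipschitz affine function $\psi$ maps it onto $[-D/2,D/2]$. Necessarily $\psi(\mathcal S)=[-D/2,D/2]$. Let $o(\tau)$ be the point of the segment at which $\psi=\tau$.

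The *site of decision $j$* is $o(H\rho_j/32)$. Let

$$\Delta=\frac D{16J},\qquad c_j=\frac D{16}+\frac{H\rho_j}{32}+2(J-1-j)\Delta .$$

Then $c_j+\Delta<D/4$ and $\Delta\ge\rho_0/16$. For each $b=\pm1$ we choose $P_j$ *sites of chain $(j,b)$*, at pairwise distance at least $\rho_j/4$, in the slab $\{b\psi\in[c_j,c_j+\Delta]\}$.

Such sites exist. By the pigeonhole principle, $P_j$ of the points in Assumption 4.1 have $\psi$ in a common interval of length $4\Delta$. The map $s\mapsto\frac14s+\frac34o(\tau)$ keeps them in $\mathcal S$ and divides their distances by four. By the choice of $\tau$ it moves them into any prescribed slab of width $\Delta$ within $\{|\psi|\le D/4\}$.

### The family of MDPs

An MDP in the family is specified by a *world* $\theta=\pm1$ and the following hidden variables, which we draw independently:

- a uniform sign $\sigma$ for each chain site;
- for each round $i\le R$ and each $j<J$, a bit which is *forced* with probability $\nu_j=(1-\mu_j)/2$ and *free* otherwise.

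A state consists of a place (a decision or a chain), a round number, and a counter for each chain. The counter records the number of steps spent in that chain, including the current one. A decision state has the site of its decision. A chain state has the site indexed by that chain's counter.

Every round starts at decision $J-1$, and the process starts in round 1 with all counters zero. A state is *final* if its round is $R+1$, or if it lies in a chain $(j,b)$ whose counter equals $P_j$. At the other states the dynamics are as follows.

**Chain $(j,b)$.** Action $a$ yields a $\pm1$ reward with mean $-\beta_j+\beta_j\sigma a\mathbf 1\{b=\theta\}$. Independently, the process stays in the chain with probability $\gamma$, and otherwise starts the next round.

**Decision $j$.** After action $a$, the process either *exits* to chain $(j,a)$ or *advances* to decision $j-1$. Advancing from decision $0$ starts the next round. Let $\mathsf U$ be the uniform law on $\{\pm1\}\times\{\text{advance},\text{exit}\}$. Let $\mathsf F$ be the law which always advances, with a $\pm1$ reward of mean $-\mu_j\mathbf 1\{a\ne\theta\}$. The reward and the move have law

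$$\mathsf F\ \text{ if the bit is forced},\qquad \frac{\mathsf U-\nu_j\mathsf F}{1-\nu_j}\ \text{ if it is free}.$$

The latter is a probability law because $\nu_j(1+\mu_j)/2\le1/4$.

There are finitely many states, and $\mathcal S$ has no isolated points. We may therefore represent the states by distinct points of $\mathcal S$, each displaced from its site by at most a quarter of the least distance between distinct sites. The same representation is used throughout the family. On these points define

$$q(s,a)=\begin{cases}-\mu_j\mathbf 1\{a\ne\theta\}&\text{at decision }j,\\ -\beta_j(1-\sigma a)&\text{in chain }(j,\theta),\\ -\beta_j/(1-\gamma^2)&\text{in chain }(j,-\theta).\end{cases}$$

**Lemma 4.2.** *The dynamics extend to all of $\mathcal S$ so that $Q^*$ extends $q$ and is $2L$-Lipschitz.*

*Proof.* The function $q$ depends only on the site and the action, and takes values in $[-H\beta_0,0]$. We first check that for a fixed action it is $L$-Lipschitz on sites.

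- The decisions, the $+$ chains and the $-$ chains form three groups at mutual distance at least $D/32$. Pairs from different groups are covered by (6).
- For decisions $i$ and $j$, or chains $(i,-\theta)$ and $(j,-\theta)$, the values differ by at most $H|\beta_i-\beta_j|$. The sites are at distance at least $H|\rho_i-\rho_j|/32$.
- Within chain $(j,\theta)$, values differ by at most $2\beta_j$, and distinct sites are at distance at least $\rho_j/4$.
- Between different $\theta$ chains, values differ by at most $2\beta_0\le L\Delta$, and sites are at distance at least $\Delta$.

After displacement, $q(\cdot,a)$ is $2L$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane 1934). Extend $q(\cdot,a)$ and clip it to $[-H\beta_0,0]$. Pairs with different actions are covered by (6).

Make final states and all remaining points absorbing, with reward $q(s,a)-\gamma\max_{a'}q(s,a')$. Bellman's equation holds there by construction.

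Next, $\max_aq=0$ at decisions and in $\theta$ chains, so Bellman's equation holds in the $\theta$ chains. In chain $(j,-\theta)$ it reads $q=-\beta_j+\gamma^2q$, which is true. At decision $j$, the mean of $r+\gamma\max_{a'}q(s',a')$ equals $-\mu_j\mathbf 1\{a\ne\theta\}$ under both $\mathsf U$ and $\mathsf F$, and hence under the free law too. Since the bounded solution of Bellman's equation is unique, $Q^*=q$. □

### Unavoidable mistakes

**Lemma 4.3.** *Under Assumption 4.1, let $\epsilon=LH\sum_j\rho_j/2400$. For every algorithm there is an MDP on $\mathcal S$, with rewards in $[0,1]$ and $L$-Lipschitz $Q^*$, on which it makes at least $K$ $\epsilon$-mistakes with probability at least $1/3$.*

*Proof.* We average over the hidden variables.

*The worlds look alike.* Before a final state is reached, each hidden variable affects at most one transition. Given the history and the action, the outcome at a decision therefore has law $\mathsf U$, and the reward in chain $(j,b)$ has mean $-\beta_j$. Up to arrival at a final state, the history has the same law in both worlds.

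A round enters one of the chains $(j,\pm1)$ with probability at most $2^{j-J}$, and then stays for at most $H$ steps on average. The expected total time in these chains is at most $R2^{j-J}H\le P_j/(20J)$. By Markov's inequality and a union bound, all $R$ rounds begin with probability at least $0.95$.

*Every round is bad for some world.* At the start of a round, consider the behavior whose value is being assessed: either $\pi_t$, or the algorithm continued from $\mathcal H_t$. Imagine that it advances through all $J$ decisions and receives fair $\pm1$ rewards. Let $\Lambda^\theta$ be the expectation in this experiment of

$$\sum_j\mu_j\mathbf 1\{\text{the action at decision }j\text{ is not }\theta\}.$$

Both $\Lambda^+$ and $\Lambda^-$ are functions of the history alone, and $\Lambda^++\Lambda^-=\Gamma$. Call the round *$\theta$-bad* if $\Lambda^\theta\ge\Gamma/2$. For some $\theta$, there are at least $R/2$ $\theta$-bad rounds with probability at least $0.475$. Fix that world.

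*A fully forced bad round starts with a mistake.* Suppose that all $J$ bits of a $\theta$-bad round are forced. In the realized MDP the process then advances through every decision. The law of the actions and rewards has density at least $\prod_j(1-\mu_j)\ge7/8$ with respect to the imagined law. Also $\gamma^{J-1}\ge(1-1/H)^{H-1}\ge1/e$. By (1), the loss at the start of the round is at least $7\Gamma/(16e)$. After rescaling the rewards it is at least $7\Gamma/(32e)$, which exceeds $\epsilon$ by (6).

*Counting.* The bits of a round are independent of the preceding history and of earlier bits. They are all forced with probability $\prod_j\nu_j\ge2^{-J-1}$. Consider the first $R/2$ $\theta$-bad rounds, padded with independent trials if there are fewer. The number of fully forced ones is binomial with mean at least $16K$. By Chebyshev's inequality it is below $K$ with probability less than $0.08$.

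There are thus at least $K$ mistakes with probability greater than $0.39$. Some fixed value of the hidden variables achieves at least this average. □

**Theorem 4.4.** *Let $\epsilon\le\min\{1,LD\}/2400$ and $\mathcal E(M)\ge7200\,\epsilon$. For every algorithm there is an MDP on $\mathcal S$ with $L$-Lipschitz $Q^*$ on which, with probability at least $1/3$, it makes at least $\lfloor M/(10240H^3)\rfloor$ $\epsilon$-mistakes.*

*Proof.* Since $\mathcal S$ is infinite, $\rho(m)>0$. A maximal $\rho(m)/3$-separated subset of $\mathcal S$ has more than $m/2$ points. Otherwise it would yield a partition of $\mathcal S\times\mathcal A$ into at most $m$ cells of diameter at most $2\rho(m)/3$.

Take $J=n$ and $K=\lfloor M/(10240H^3)\rfloor$, which we may assume is positive. Set

$$\rho_j=\frac{2400\,\epsilon}{\mathcal E(M)}\,\rho(2^jM)\le\frac{\rho(2^jM)}3 .$$

Then $LH\sum_j\rho_j=2400\epsilon\le\min\{1,LD\}$. Assumption 4.1 holds, and Lemma 4.3 applies. □

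## 5 Related Work

### PAC exploration

Kakade, Kearns, and Langford (2003) brought covering numbers to exploration, assuming access to local models. C-PACE and its successors (Grande, Walsh, and How 2014; Pazis and Parr 2016) give concrete algorithms, with bounds in terms of a covering number at one radius. We know of no earlier result which determines the necessary radius, or which depends on a whole sequence of radii.

The analysis of C-PACE applies the Lipschitz bound to Bellman backups of the algorithm's own estimate (its Lemmata 3.13 and 3.14). This is a stronger requirement than smoothness of $Q^*$, and our lower bound does not concern that setting. It shows that smoothness of $Q^*$ alone cannot support a guarantee at that radius.

Our tables adapt the stage rule and clipped error analysis of Zhang, Zhou, and Ji (2021), who build on Jin et al. (2018) and obtain $\tilde O(|\mathcal S||\mathcal A|H^{5.5}/\epsilon^2)$ mistakes in finite MDPs.

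### Other measures of performance

The closest results concern regret. Song and Sun (2019), Sinclair, Banerjee, and Yu (2019), and Cao and Krishnamurthy (2020) treat episodic problems with Lipschitz optimal values. Dong, Van Roy, and Zhou (2019) prove an average loss of $O(H\eta)$ per episode for an aggregation with error $\eta$. The worst-case bound for greedy policies under aggregation is $O(H^2\eta)$ (Tsitsiklis and Van Roy 1996; Abel, Hershkowitz, and Littman 2016), and Van Roy (2006) drew attention to the difference. Our results locate PAC exploration between these two.

Belomestny (2026) also finds the quantity $\min\{d,H\}$, for estimating one value from a simulator with smooth dynamics. There it is the exponent of the complexity, whereas here it enters the base.

### Techniques

Step 5 of RAMP is the Prod update of Cesa-Bianchi, Mansour, and Stoltz (2007). The weights $w_t(q)$ are time selection functions in the sense of Lehrer (2003) and Blum and Mansour (2007). Zanette and Wainwright (2022) test Bellman residuals against a class of weights in offline learning. Lemma 3.10 is a stopping argument of the kind used by John and Nirenberg (1961). Hiding randomness in states which are never revisited is a familiar device in lower bounds, used for example by Foster et al. (2022).

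## 6 Exploration in $d$ dimensions

Let $\mathcal S$ be the unit ball of any norm on $\mathbb R^d$, with the actions and metric of Section 4. This includes the cube under the max-norm, the norm used in the C-PACE experiments.

**Corollary 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $J=\min\{d,\lfloor H\rfloor\}$, $\epsilon\le\min\{1,LJ\}/1200$ and $\delta<1/3$. The least bound on the number of $\epsilon$-mistakes which an algorithm can guarantee with probability $1-\delta$, over all MDPs with $L$-Lipschitz $Q^*$, lies between*

$$\Big\lfloor\frac1H\Big(\frac{cLHJ}\epsilon\Big)^d\Big\rfloor\qquad\text{and}\qquad\Big(\frac{CLHJ}\epsilon\Big)^d\,\tilde O\Big(\frac{H^5}{\epsilon^2}\Big).$$

*Proof.* By comparison of volumes, $(3/r)^d$ balls of radius $r\le1$ cover $\mathcal S$. Together with $\rho\le2$, this gives $\rho(m)\le12m^{-1/d}$. Since $\sum_{j<n}2^{-j/d}\le2J$, we have $\mathcal E(M)\le24LHJM^{-1/d}$. Apply Theorem 3.11 with $M=\lceil(14400LHJ/\epsilon)^d\rceil$.

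For the lower bound, take $\rho_j=2400\epsilon/(LHJ)\le2/H$ for all $j<J$. By comparison of volumes, $\mathcal S$ has at least $\rho_j^{-d}$ points at pairwise distance at least $\rho_j$. Since $J^22^J\le8^d$, Assumption 4.1 holds with the stated value of $K$ whenever that value is positive. Apply Lemma 4.3. □

Thus the radius $\epsilon/(LH^2)$ is needlessly small in low dimension, while $\epsilon/(LH)$ is too large in high dimension. Pazis and Parr call an algorithm efficient if its sample complexity is polynomial in the covering number. At their radius, and with the ordinary covering number, this cannot be achieved from smoothness of $Q^*$.

**Corollary 6.2.** *Fix any $c'>0$. No algorithm has sample complexity polynomial in $H$, $1/\epsilon$ and the covering number at radius $c'\epsilon/(LH)$ for all MDPs with $L$-Lipschitz $Q^*$. This holds even on cubes with two actions and $\delta=1/4$.*

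*Proof.* Let $H$ be an integer, and take $d=H$, $L=1/H$ and $\epsilon=1/1200$. The radius is constant, so the covering number is $2^{O(H)}$. Corollary 6.1 forces $2^{\Omega(H\log H)}$ mistakes. □

## 7 Future work

RAMP keeps a score for every discretized Q-function, so its running time is exponential in the number of cells. We do not know whether accuracy $O(\mathcal E(M))$ can be attained with comparable sample complexity in time polynomial in $M$, $H$ and $1/\epsilon$ per step.

Our bounds determine the accuracy up to constants, but their mistake counts differ by a factor of $\tilde O(H^8/\epsilon^2)$. Closing this gap is open.

The hard MDPs have dynamics which change abruptly between nearby states. It would be useful to know how little regularity of the dynamics suffices to remove the factor $\min\{d,H\}$.

## 8 Conclusion

When only the optimal Q-function is smooth, the accuracy available to a PAC learner is a sum of covering radii, in which each successive term is allowed twice as many cells. In $d$ dimensions this places the radius of a neighborhood at $\epsilon/(LH\min\{d,H\})$, which moves from the average-case value to the worst-case value as the dimension grows to the horizon.
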